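# Symmetrization capacity

Claude

*Autonomous unpublished manuscript*

**Sharp limits for separately trained maximum-margin rows**

The report *Storage capacity: Complete current results*, cited as [SC], proposes a route to storing $9n/5$ random memories in a symmetric network. Each neuron is trained separately for maximum margin. The rows are then reweighted, the matrix is averaged with its transpose, and the fields are refitted.

For uniform random memories and $m\le(2-\varepsilon)n$, we prove that the capacity of this route is

$$\boxed{m=\frac{n}{2\log\log n-7\log\log\log n+O(1)}}$$

even when the nonnegative row weights and the fields are optimized after seeing the sample. For equal weights and for the inverse-Q weights of [SC], we also find the limit of the $O(1)$ term.

The route therefore fails at every fixed load in $(0,2)$, which decides Gaps 5 and 12 of [SC]. The results concern this family of networks; they do not move the unrestricted endpoints $\alpha_\pm$.

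Q1. How many memories survive symmetrization?

Q2. How does one trained row respond to deleted data?

Q3. What field does the transpose put on a memory?

Q4. Which certificate defeats all row weights at once?

Q5. Where exactly do the two explicit rules stop?

Table 1: Contributions and their scope.

| Result | Row weights | Contribution |
|---|---|---|
| R1 | Equal or inverse-Q | Threshold in $n/m$, up to $o(1)$ |
| R2 | All nonnegative weights | Obstruction matching R1 up to $O(1)$ in $n/m$ |
| R3 | Equal | Limiting margin law at each fixed load in $(0,2)$ |

## Model and parameter definitions

Draw $m$ distinct memories $s^1,\dots,s^m\in\{-1,1\}^n$ uniformly, and put $u=m/n$. A network $(J,h)$ stores them if every margin $s_i^\mu((Js^\mu)_i+h_i)$ is positive.

The trained row $(J_i^{\rm free},h_i^{\rm free})$ minimizes $\|J_i\|^2+h_i^2$ subject to $J_{ii}=0$ and to all margins of neuron $i$ being at least one. Its minimum is $Q_i$. For $d\in\mathbb R^n_{\ge0}$, define

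$$J(d)=\tfrac12\big(\operatorname{diag}(d)J^{\rm free}+(J^{\rm free})^\top\operatorname{diag}(d)\big).$$

We say that $d$ *succeeds* if all rows are feasible and $J(d)$ stores the sample with some fields. The two *explicit rules* are $d_i=1$ and $d_i\propto1/Q_i$.

Let $\xi$ be standard normal, with distribution function $\Phi$. For $0<u<2$, define $\kappa>0$ by $u\,\mathbb E(\kappa-\xi)_+^2=1$, and set

$$p=\Phi(\kappa),\qquad \bar p=1-p,\qquad a=\mathbb E(\kappa-\xi)_+=\mathbb E\max(\kappa,\xi),$$

$$\tau=1-up,\qquad \omega=1-up^2,\qquad \eta=\frac{ua^2}{\omega},\qquad v=1-\eta+\bar p^{\,2}\eta,\qquad f(t)=\frac{(\kappa-t)_+}{\tau}.$$

Since $\mathbb E(\kappa-\xi)_+^2=p+\kappa a$, we have $\tau=u\kappa a$. Also $\kappa\le a\le\kappa+1$ and $\kappa^2\le1/u\le\kappa^2+1$.

The number $\omega(1-\eta)/u$ is the squared $L^2$ distance from $(\kappa-\xi)_+$ to the affine functions of $\xi$. The function $(\xi-\kappa)_+$ is at the same distance, so

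$$1-\eta=\frac u\omega\Big[\mathbb E(\xi-\kappa)_+^2-\big(\mathbb E(\xi-\kappa)_+\big)^2-\bar p^{\,2}\Big]>0.$$

As $u\to0$, Gaussian tail estimates give

$$1/u=\kappa^2+1+o(1),\qquad a=\kappa+o(1),\qquad v\sim\sqrt{2/\pi}\;\kappa^{-5}e^{-\kappa^2/2}.\tag{1}$$

Throughout, $(H,G)$ is a centered Gaussian pair with variances $1,v$ and covariance $\bar p\eta$. It is nondegenerate because $0<\eta<1$.

## Q1 · Capacity of the trained route

**Q1. How many memories survive symmetrization?**

Write

$$\ell_n=2\log\log n-7\log\log\log n,\qquad c_*=1+\log\frac9{1024\pi}.$$

### R1. Threshold for the explicit rules

*Proved in Q5.*

Fix $0<\varepsilon<1$ and let $1\le m\le(2-\varepsilon)n$. For either explicit rule,

$$\Pr\{d\text{ succeeds}\}\longrightarrow\begin{cases}1&\text{if }n/m\ge\ell_n+c_*+\varepsilon,\\0&\text{if }n/m\le\ell_n+c_*-\varepsilon.\end{cases}$$

### R2. Obstruction for every nonnegative weighting

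*Proved in Q4.*

There is an absolute constant $C_0$ with the following property. Fix $\varepsilon>0$. If $m\le(2-\varepsilon)n$ and $n/m\le\ell_n-C_0$, then for every fixed $r$,

$$\Pr\{\text{some }d\ge0\text{ succeeds}\}=O(n^{-r}).$$

Gap 12 of [SC] asks for this probability to have positive limsup at load $9/5$. That statement is false.

Gap 5 concerns graph events $\mathcal A_{n,R}$ for which [SC] shows $2^{-R}\Pr(\mathcal A_{n,R})\le\Pr\{\text{inverse-Q succeeds}\}+o(1)$. Hence $\Pr(\mathcal A_{n,R})\to0$ for each $R$, which is its second alternative.

### R3. Margin law at a fixed load

*Proved in Q3.*

Fix $0<u<2$ and let $m=\lfloor un\rfloor$. The empirical law of the margins of $(J(\mathbf1),h^{\rm free})$ converges weakly, in probability, to the law of

$$\frac{\max(\kappa,H)+a+G}{2\kappa}.$$

In particular, a positive fraction of the margins are negative. Moreover,

$$\frac{\sum_{i,j}J^{\rm free}_{ij}J^{\rm free}_{ji}}{\sum_{i,j}(J^{\rm free}_{ij})^2}\xrightarrow{\Pr}\eta.$$

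### Relation to earlier work

The projection rule of Personnaz, Guyon and Dreyfus (1985) and Kanter and Sompolinsky (1987) stores $n$ memories, as shown in [SC]. Maximum-margin rows are rescaled projection rows when every memory is a support vector.

That coincidence holds up to order $n/\log n$ memories and no further. See Muthukumar et al. (2021), Hsu, Muthukumar and Xu (2021), and Ardeshir, Sanford and Hsu (arXiv:2105.14084). R1 shows that symmetrization keeps working far beyond that range. R2 shows that it still falls short of the projection rule by a factor $(2+o(1))\log\log n$.

Gardner, Gutfreund and Yekutieli, "The phase space of interactions in neural networks with definite symmetry" (1989), treat strongly diluted networks by replicas and fully connected ones numerically. Theumann (1996) gives an approximate fully connected theory. To my knowledge, the capacity of the symmetrized maximum-margin network had not been determined.

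The one-row formulas $\max(\kappa,H)$ and $f(H)$ are classical in physics; see Kepler and Abbott (1988) and Mézard, "The space of interactions in neural networks: Gardner's computation with the cavity method" (1989). Deleting both samples and coordinates follows El Karoui, Bean, Bickel, Lim and Yu (2013). The additional work here is to control sums across all the dependent rows, simultaneously at every neuron and memory.

### Augmented route: setup

We use independent memories, at a total-variation cost of at most $\binom m22^{-n}$. Append $s_0^\mu=1$ and multiply each extended memory by an independent sign. The memories become uniform on $\{-1,1\}^{n+1}$, and all products $s_i^\mu s_j^\mu$ are unchanged.

For $0\le j\le n$, put $z_j^\mu=s_j^\mu s^\mu-e_j$ and $x_j=(s_j^\mu)_{\mu\le m}$. Let $w_j$ be the shortest vector with $\langle z_j^\mu,w_j\rangle\ge\kappa$ for all $\mu$, and let $W$ have rows $w_j$. Then $w_{jj}=0$, and $w_j=\kappa(h_j^{\rm free},J_j^{\rm free})$ for $j\ge1$.

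With arbitrary fields, the margins of $2\kappa J(d)$ are $X_{i\mu}(d)+t_is_i^\mu s_0^\mu$, where $i\ge1$, the $t_i$ are free, and

$$X_{i\mu}(d)=d_i\langle z_i^\mu,w_i\rangle+s_i^\mu\sum_{j=0}^nd_jw_{ji}s_j^\mu.\tag{2}$$

The value of $d_0$ only shifts the $t_i$.

### Probability conventions and tools

Except in E1, assume that $u\le2-\varepsilon$ and that $1/u$ is at most a fixed power of $\log n$. Then $\kappa$ and $\tau$ are bounded below. Multiplicative constants may depend on $\varepsilon$; exponents of $n$ do not.

An event is *overwhelmingly likely* if it fails with probability $O(n^{-r})$ for every $r$. We write:

- $X\prec Y$ if $|X|\le n^\delta Y$ is overwhelmingly likely for every $\delta>0$;
- $X\approx Y$ if $|X-Y|\le n^{-c}$ is overwhelmingly likely for some absolute $c>0$.

For vectors we use the Euclidean norm, and $\|\cdot\|$ on matrices is the operator norm. Estimates are uniform in their indices, so they hold for all indices at once. A row that is infeasible or has norm above $n$ is set to zero; C2 shows that this event is negligible.

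A superscript $(B)$ deletes a fixed set $B$ of at most $O(n^{4/5})$ memories. A superscript $[i]$ deletes coordinate $i$. We keep the same $\kappa$ after deletion. This rescales solutions by a factor $\approx1$, so each estimate, once proved, applies to the smaller systems too. A vector $y$ built from the sample is *stable* if $y\approx y^{(\mu)}$.

**P1. Concentration.** If $x$ is a uniform sign vector independent of $y$ and $T$, then

$$\langle x,y\rangle\prec\|y\|,\qquad x^\top Tx-\operatorname{tr}T\prec\|T\|_F,\qquad\|Tx\|-\|T\|_F\prec\|T\|.$$

For a projector $\Delta$ and an independent sign matrix $X$ with $b$ columns, $\|\Delta X\|\prec\sqrt{\operatorname{tr}\Delta}+\sqrt b$. See Rudelson and Vershynin, "Hanson–Wright inequality and sub-gaussian concentration" (2013). We also apply Hoeffding's inequality after truncating on overwhelmingly likely events.

**P2. Resampling.** Let $F$ be a polynomially bounded function of independent variables. Let $F_k$ be its value after resampling the $k$th variable, or flipping it if it is a sign. For deterministic $r\ge n^{-10}$,

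$$\sum_k(F-F_k)^2\prec r^2\quad\Longrightarrow\quad F-\mathbb EF\prec r.$$

This follows from Boucheron, Bousquet, Lugosi and Massart, "Moment inequalities for functions of independent random variables" (2005), Theorem 2.

**P3. Gardner's margin.** For independent uniform sign vectors $z^\mu\in\mathbb R^n$ and $m/n\to u\in(0,2)$,

$$\max_{\|w\|\le1}\min_\mu\langle z^\mu,w\rangle\xrightarrow{\Pr}\kappa(u).$$

See Shcherbina and Tirozzi, "Rigorous solution of the Gardner problem" (2003), and Montanari, Ruan, Saeed and Sohn, arXiv:2310.00176, Theorem 1.

**P4. Gaussian replacement.** Consider $F(s_I,\langle y_1,s\rangle,\dots,\langle y_r,s\rangle)$, where $|I|$ and $r$ are bounded. Assume that $F$ is locally Lipschitz, and that $F$ and its gradient are bounded by a fixed-degree polynomial with coefficients $\prec1$. Let the $y_t$ be independent of $s$, with $\|y_t\|\prec1$ and $\|y_t\|_\infty\approx0$.

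Up to an error $\approx0$, the expectation over $s$ is unchanged when the linear forms are replaced by Gaussians independent of $s_I$, with covariances $\approx\langle y_t,y_{t'}\rangle$. This is Lindeberg's replacement after smoothing. Threshold indicators of forms with variance bounded below may appear as factors, by sandwiching them between Lipschitz functions.

### Lemma: averaging over the training sample

Let $F$ be as in P4. Let $y_1,\dots,y_r$ be stable vectors satisfying its norm bounds. Then

$$\frac1m\sum_\mu F\big(s_I^\mu,\langle y_1^{(\mu)},s^\mu\rangle,\dots,\langle y_r^{(\mu)},s^\mu\rangle\big)$$

is $\approx$ the Gaussian expectation with covariances $\langle y_t,y_{t'}\rangle$.

*Proof.* Suppose one deletion moves each vector by at most $n^{-c}$, where $c\le1$. Split the memories into blocks $B$ of size of order $n^{c/2}$. Telescoping gives $y_t^{(\mu)}\approx y_t^{(B)}\approx y_t$ for $\mu\in B$.

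The first difference is independent of $s^\mu$, so P1 lets us replace $y_t^{(\mu)}$ by $y_t^{(B)}$. Given the memories outside $B$, the resulting terms are independent. Apply Hoeffding's inequality and P4 in each block. ∎

## Q2 · Response of one row

**Q2. How does one trained row respond to deleted data?**

Drop the neuron index. Let $Z$ be the $m\times n$ sign matrix with rows $z^\mu$, and let $\operatorname{pr}$ be the projection onto $K=\{y:Zy\ge\kappa\mathbf1\}$. Then

$$w=\operatorname{pr}(0)=Z^\top\lambda,\qquad\|w\|^2=\kappa\|\lambda\|_1,$$

where $\lambda\ge0$ is supported on the set $A$ of tight constraints. Let $P(D)$ project onto $\{z^\mu:\mu\in D\}^\perp$, and put $P=P(A)$. Note that $Pw=0$.

Define $H_\mu=\langle z^\mu,w^{(\mu)}\rangle$. Restoring a satisfied constraint changes nothing, while a violated constraint becomes tight. Therefore

$$\langle z^\mu,w\rangle=\max(\kappa,H_\mu),\qquad A=\{\mu:H_\mu\le\kappa\}.\tag{3}$$

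The optimality conditions also give

$$w=\operatorname{pr}^{(B)}\Big(\sum_{\mu\in B}\lambda_\mu z^\mu\Big).\tag{4}$$

### C1. Conditioning

Fix $\delta>0$. With overwhelming probability, $\|Z\|\le C\sqrt n$ and $\|Z^\top y\|\ge c_\delta\sqrt n\|y\|$ for every $y$ with at most $(1-\delta)n$ nonzero entries. Consequently,

$$\sqrt n\|y\|\le C\big(\|Z^\top y\|+\|y\|_1\big)\qquad(y\in\mathbb R^m).\tag{5}$$

*Proof.* We may take $m=2n$. The norm bound is standard. For some absolute $\rho>0$, the lower bound holds for unit vectors within $\rho$ of a $\rho n$-sparse vector. This is Rudelson and Vershynin, "Smallest singular value of a random rectangular matrix" (2009), Lemma 2.6.

In any other unit vector $y$, the entries of size at most $(\rho n)^{-1/2}$ have norm at least $\rho$. Berry–Esseen gives $\Pr\{|(Z^\top y)_i|\le t\}\le Ct$ for $t\ge n^{-1/2}$. Tensorization over the independent columns gives $\Pr\{\|Z^\top y\|\le t\sqrt n\}\le(Ct)^n$.

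The relevant vectors have a $t$-net of size at most $4^n(C/t)^{(1-\delta)n}$. A union bound with small fixed $t$ proves the lower bound.

For (5), split off the $\lfloor n/2\rfloor$ largest entries of $y$. The remainder has norm at most $C\|y\|_1/\sqrt n$. ∎

### C2. Feasibility and delocalization

With overwhelming probability, $K\ne\varnothing$ and $c\le\|w\|\le C\kappa$. For $t_i=\langle Z_{\cdot i},\lambda^{[i]}\rangle$,

$$w^{[i]}=\operatorname{pr}(-t_ie_i),\qquad|w_i|\le\|w-w^{[i]}\|\le|t_i|\prec n^{-1/2}.\tag{6}$$

There is a deterministic $\sigma$ with $\|w\|\approx\sigma$ and $\hat\tau:=1-u\Phi(\kappa/\sigma)\ge c$.

*Proof strategy*

1. Strengthen Gardner's limit through a concentrated penalized problem.
2. Express deletion of a coordinate as a small displacement before projection.

*Proof.* By P3 and monotonicity in $m$, a unit-margin solution of norm at most some constant $R_0$ exists with probability tending to one. For fixed $\delta>0$, put

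$$\mathcal L=\min_y\ \|(\mathbf1-Zy)_+\|^2+\delta n\|y\|^2.$$

Minimizers have bounded norm. Restoring one memory therefore changes $\mathcal L$ by $\prec1$, and P2 gives $\mathcal L-\mathbb E\mathcal L\prec\sqrt n$. Hence $\mathcal L\le4\delta nR_0^2$ with overwhelming probability.

For the minimizer $y$ and every $\beta\ge0$,

$$2R_0\|Z^\top\beta\|\ge\langle Zy,\beta\rangle\ge\|\beta\|_1-2R_0\sqrt{\delta n}\,\|\beta\|.$$

For small $\delta$, (5) turns this into $\|Z^\top\beta\|\ge c\|\beta\|_1$. By minimax, the maximum margin is at least $c$, so $\|w\|\le C\kappa$. Conversely, $\|w\|\ge\kappa\sqrt m/\|Z\|\ge c$.

Now (5) gives $\|\lambda\|\prec n^{-1/2}$, so $t_i\prec n^{-1/2}$ by P1. The identity $w^{[i]}=Z^\top\lambda^{[i]}-t_ie_i$ is the optimality condition for the projection in (6). Projections are nonexpansive, which proves (6).

Weak duality with $\lambda^{[i]}$ gives $0\le\|w^{[i]}\|^2-\|w\|^2\le t_i^2$. Applying P2 to the columns yields $\|w\|\approx\sigma$.

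If $u\le1/2$, then $\hat\tau\ge1/2$. Otherwise P3 gives $\sigma\to1$, and $\hat\tau=\tau+o(1)$. ∎

### C3. Few constraints are close to switching

Let $|B|=b\le n^{4/5}$, and write $H_\nu^{(B)}=\langle z^\nu,w^{(B\cup\{\nu\})}\rangle$. Then $|A|/n\approx1-\hat\tau$ and $\lambda_\mu\prec1/n$. Furthermore,

$$\|w-w^{(B)}\|\prec\sqrt{b/n},\qquad H_\nu-H_\nu^{(B)}\prec\sqrt{b/n},\qquad H_\nu-H_\nu^{[i]}\prec n^{-1/2},\tag{7}$$

$$\#\{\nu:|H_\nu-\kappa|\le t\}\prec nt\qquad(t\ge n^{-1/2}).\tag{8}$$

*Proof strategy*

1. Use a crude repair to show that the tight constraints leave many free directions.
2. Use those directions to sharpen stability, then count by factorial moments.

*Proof.* For small $\delta>0$, the vector

$$(1+n^{-1/2+2\delta})w^{(\mu)}+n^{-1+\delta}z^\mu$$

lies in $K$ with overwhelming probability. Indeed, $H_\mu\prec1$ and $\langle z^\nu,z^\mu\rangle\prec\sqrt n$ for $\nu\ne\mu$. Thus

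$$\|w-w^{(\mu)}\|^2\le\|w\|^2-\|w^{(\mu)}\|^2\prec n^{-1/2}.$$

So $w$ is stable, and the averaging lemma gives $m^{-1}\#\{\nu:H_\nu\le t\}\approx\Phi(t/\sigma)$. This proves the assertion about $|A|$. By C1, the tight constraints are independent and $\lambda$ is unique.

P1 gives $H_\nu-H_\nu^{(\mu)}\prec n^{-1/4}$. The set $D=\{\nu\ne\mu:H_\nu^{(\mu)}\le\kappa+n^{-1/5}\}$ therefore contains $A\setminus\{\mu\}$ and $A^{(\mu)}$. It is independent of $z^\mu$ and has at most $(1-c)n$ elements.

By (4) and the firm nonexpansiveness of projections,

$$\lambda_\mu^2\|P(D)z^\mu\|^2\le\|w-w^{(\mu)}\|^2\le\lambda_\mu\langle z^\mu,w-w^{(\mu)}\rangle=\lambda_\mu(\kappa-H_\mu)_+.$$

Since $\|P(D)z^\mu\|^2\ge cn/2$, we get $\lambda_\mu\prec1/n$. Now (4) gives the first bound of (7). The other two follow from P1 and (6), applied in the system without $\nu$.

For (8), fix $r$ and a set $B$ of $r$ memories. By (7), their values $H_\nu$ are within $n^{-1/2+\delta}$ of the conditionally independent values $\langle z^\nu,w^{(B)}\rangle$. By Berry–Esseen and (6), all $r$ lie in the stated interval with probability $O((n^\delta t)^r)$.

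The $r$th factorial moment of the count is therefore $O((n^{1+\delta}t)^r)$. Markov's inequality finishes the proof, since $r$ and $\delta$ are arbitrary. ∎

### C4. Freezing the other constraints

Let $A_-\subseteq A\subseteq A_+$ and $\Delta=P(A_-)-P(A_+)$. There is a convex $C^1$ function $R$, determined by $Z,\kappa,A_\pm$, with $R(0)=0$ and $\nabla R(0)=0$. Its gradient takes values in the range of $\Delta$, and

$$\|\nabla R(y)-\nabla R(y')\|\le\|\Delta(y-y')\|.$$

Whenever the tight set of $\operatorname{pr}(y)$ also lies between $A_-$ and $A_+$,

$$\operatorname{pr}(y)=w+P(A_+)y+\nabla R(y).\tag{9}$$

*Proof.* Turn the constraints in $A_-$ into equalities and drop those outside $A_+$. The optimality conditions show that the projections of $0$ and $y$ are unchanged.

The new feasible set is an orthogonal product of a point, a convex set $K_0$ in the range of $\Delta$, and the whole range of $P(A_+)$. Take

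$$\nabla R(y)=\operatorname{pr}_{K_0}(\Delta y)-\operatorname{pr}_{K_0}(0).$$

Projection onto a closed convex set is nonexpansive and is the gradient of a convex function. ∎

### C5. Linear response

Let $Z_D$ be $Z$ with the rows outside $D$ set to zero, and let $L=Z_A^+$ be the pseudoinverse.

**(a)** $\|w-w^{(B)}-P^{(B)}\sum_{\mu\in B}\lambda_\mu z^\mu\|\prec(b/n)^{3/4}$ for $|B|=b\le n^{4/5}$.

**(b)** $\|w\|\approx1$, $\ n^{-1}\operatorname{tr}P\approx\tau$, and $n\lambda_\mu\approx f(H_\mu)$.

**(c)** For small fixed $\delta>0$, the *band sets* $A_\pm=\{\nu:H_\nu\le\kappa\pm n^{-1/2+\delta}\}$ satisfy

$$\operatorname{tr}\Delta\prec n^{1/2+\delta},\qquad\Delta_{ii}\prec n^{-1/2+\delta}.$$

**(d)** With $x=Z_{\cdot i}$,

$$\sqrt n\,w_i\approx\tau\sqrt n\,\langle x,\lambda^{[i]}\rangle,\qquad Pe_i\approx\tau(e_i-L^{[i]}x).$$

Also $\|L\|\prec n^{-1/2}$, $\ \|L-L^{[i]}\|_F\approx0$, and $P_{ij}\approx\tau\mathbf1_{i=j}$. Each vector $Pe_i$ is stable.

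*Proof strategy*

1. Confine the nonlinear response to the small range of $\Delta$.
2. Delete coordinate $i$ to control that range in direction $e_i$.

*Proof.* For (a), apply C4 in the system without $B$, with

$$A_\pm=\{\nu\notin B:H_\nu^{(B)}\le\kappa\pm n^\delta\sqrt{b/n}\},\qquad y=\sum_{\mu\in B}\lambda_\mu z^\mu.$$

Its hypothesis holds by (3), (4) and (7). The error in (a) is at most $2\|\Delta y\|$. The projector $\Delta$ is independent of the memories in $B$, and its rank is $\prec n^\delta\sqrt{bn}$ by (8). Thus P1 gives

$$\|\Delta y\|\prec n^\delta(bn)^{1/4}\,\frac{\sqrt b}n=n^\delta(b/n)^{3/4}.$$

Since $\delta$ is arbitrary, (a) follows.

For (b), take $B=\{\mu\}$ and pair (9) with $z^\mu$:

$$(\kappa-H_\mu)_+=\lambda_\mu\big(\|P(A_+)z^\mu\|^2+O(\|\Delta z^\mu\|^2)\big).$$

Hence $n\lambda_\mu\approx(\kappa-H_\mu)_+/\hat\tau$. Averaging in $\|w\|^2=\kappa\sum_\mu\lambda_\mu$ gives $\sigma^2\hat\tau\approx u\kappa\,\mathbb E(\kappa-\sigma\xi)_+$. This rearranges to $u\,\mathbb E(\kappa/\sigma-\xi)_+^2\approx1$.

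The derivative of $t\mapsto\mathbb E(t-\xi)_+^2$ is bounded below for $t\ge0$. So $\sigma\approx1$ and $\hat\tau\approx\tau$, proving (b).

For (c) and (d), put $D_\pm=\{\nu:H_\nu^{[i]}\le\kappa\pm2n^{-1/2+\delta}\}$. Remove one fixed memory $\mu$ from $D_-$ and add it to $D_+$. These sets are independent of $x$ and differ in $\prec n^{1/2+\delta}$ elements. They sandwich the band sets, as well as $A$, $A^{[i]}$ and $A^{(\mu)}$.

For $D$ between them, let $Y_D$ be $Z_D$ with column $i$ set to zero. By C1, its rows in $D$ are independent, and $\|Y_D^+\|,\|L\|\le Cn^{-1/2}$.

The vector $e_i-Y_D^+x$ belongs to $\ker Z_D$. It is orthogonal to every vector of that kernel whose $i$th coordinate vanishes. Therefore

$$P(D)e_i=\frac{e_i-Y_D^+x}{1+\|Y_D^+x\|^2}.\tag{10}$$

Wedin's identity for pseudoinverses (1973) gives $\operatorname{rank}(X^+-Y^+)\le3\operatorname{rank}(X-Y)$. Thus $Y_D^+-L$ has rank $\prec n^{1/2+\delta}$. It follows that $\|Y_D^+-L\|_F\approx0$ and $\|Y_D^+\|_F^2-\|L\|_F^2\prec n^{-1/2+\delta}$.

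By P1 and (10),

$$P(D_\pm)_{ii}-(1+\|L\|_F^2)^{-1}\prec n^{-1/2+\delta}.$$

Monotonicity extends this to every intermediate set, which proves (c). The main term does not depend on $i$, so taking the trace identifies it as $\approx\tau$.

All the intermediate vectors $P(D)e_i$ are consequently $\approx$ equal. Taking $D=A^{(\mu)}$ proves stability. Taking $D=A^{[i]}$ in (10) proves the formula for $Pe_i$, and P1 then gives the entries of $P$.

Finally, apply C4 with $D_\pm$ and $y=-t_ie_i$. By (6), coordinate $i$ of (9) reads

$$0=w_i-t_iP(D_+)_{ii}+O\big(|t_i|\,(P(D_-)-P(D_+))_{ii}\big).$$

This is the formula for $w_i$. ∎

## Q3 · The transposed field

**Q3. What field does the transpose put on a memory?**

Restore the neuron index, and extend each $P_j$ by zero on $e_j$. Put $\beta_j=x_j\odot\lambda_j$ and

$$M=\text{the off-diagonal part of }\ W^\top+\frac a{\tau n}\sum_jP_j.$$

By C5, the deleted diagonal entries are $\approx a$. The entries of $M$ are $\approx0$. Its rows $M_i$ and its columns have norm $\prec1$.

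### T1. Overlaps between two rows

For $j\ne l$,

$$\langle w_j,w_l\rangle\prec n^{-1/4},\qquad n\langle\beta_j,\beta_l\rangle\approx0,\qquad\frac{\operatorname{tr}P_jP_l}n\approx\frac{\tau^2}\omega,\qquad\frac a\tau(P_lw_j)_j\approx-p\eta.$$

In particular, $\|W\|,\|M\|\prec n^{3/8}$.

*Proof strategy*

1. Use sign symmetry and resampling to decorrelate the rows.
2. Expand the remaining overlaps over memories and solve the resulting equations.

*Proof.* By C5(a) and P1, deleting one memory changes $\langle w_j,w_l\rangle$ by $\prec n^{-3/4}$. Negating $x_j$ negates this overlap, so its mean is zero. P2 proves the first bound. Row sums of $WW^\top$ then give the operator norms.

In the averaging lemma, the forms associated with $w_j$ and $w_l$ are now independent Gaussians. With C5(b), this gives $n\langle\beta_j,\beta_l\rangle\approx0$ and $|A_l\setminus A_j|/n\approx up\bar p$.

Put $\zeta=n^{-1}\operatorname{tr}P_jP_l$ and $y_\mu=P_l(A_l\setminus\{\mu\})z_l^\mu$. Expansion in the dual basis gives

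$$I-P_l=e_le_l^\top+\sum_{\mu\in A_l}\frac{y_\mu(z_l^\mu)^\top}{\|y_\mu\|^2}.$$

The band sets of the system without $\mu$ show that $\|y_\mu-P_l^{(\mu)}z_l^\mu\|\prec n^{1/4}$ and $\operatorname{rank}(P_l-P_l^{(\mu)})\prec n^{1/2}$. In particular, $\|y_\mu\|^2/n\approx\tau$.

Multiply the expansion by $P_j$ and take traces. If $\mu\in A_j$, then $P_js^\mu=0$, and its term is $\approx0$. Otherwise $P_j=P_j^{(\mu)}$, and its term is $\approx\zeta/\tau$ by P1. Thus $\tau-\zeta\approx up\bar p\,\zeta/\tau$. Since $\tau+up\bar p=\omega$, we obtain $\zeta\approx\tau^2/\omega$.

Finally, put $\theta=(P_lw_j)_j$. Expanding $w_j$ gives

$$\theta=\sum_{\mu\notin A_l}\lambda_{j\mu}s_j^\mu(P_l^{(\mu)}s^\mu)_j-\|\lambda_j\|_1(P_l)_{jj}.$$

The last product is $\approx\tau/\kappa=ua$. The stable vector $P_le_j-(P_l)_{jj}e_j$ has overlap $\theta$ with $w_j$ and overlap $\approx0$ with $w_l$.

We have $\mathbb Ef(\xi)=a/\tau$ and $\mathbb Ef'(\xi)=-p/\tau$. Averaging and Gaussian integration by parts therefore give

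$$\theta\approx u\bar p\,(a-p\theta/\tau)-ua.$$

Hence $\theta\approx-upa\tau/\omega$, as claimed. ∎

### T2. Expansion at every neuron and memory

Define $G_{i\mu}=s_i^\mu\langle M_i^{(\mu)},s^\mu\rangle$. Then

$$s_i^\mu(W^\top s^\mu)_i\approx a+G_{i\mu},\qquad w_{ji}-w_{ji}^{(\mu)}\prec1/n.\tag{11}$$

The rows $M_i$ are stable. For $d_j=1$, and also for $d_j=\|w_j\|^{-2}$,

$$X_{i\mu}(d)\approx\max(\kappa,H_{i\mu})+a+G_{i\mu}.\tag{12}$$

*Proof strategy*

1. Reduce the nonlinear response of each row to a function of its multiplier.
2. Show that these functions cancel in the sum over rows.

*Proof.* Fix $i,\mu$, write $s=s^\mu$, and use primes for the system without $\mu$. Condition on that system. Let $R_j,\Delta_j$ come from C4 and the band sets of row $j$, with $\delta$ a sufficiently small absolute constant. For $j\ne i$,

$$w_{ji}=w'_{ji}+\lambda_{j\mu}s_j\big(P_j(A_+)s\big)_i+\partial_iR_j(\lambda_{j\mu}z_j^\mu).\tag{13}$$

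By C5(c) and P1, $(P_j(A_+)s)_i\approx(P_j's)_i\prec1$.

The function $t\mapsto n\,\partial_iR_j(tz_j^\mu/n)$ vanishes at zero. Its Lipschitz constant is at most $\|\Delta_je_i\|\,\|\Delta_jz_j^\mu\|\prec n^\delta$. Since $\delta$ may be arbitrarily small, this proves the second part of (11). Together with C5(d), it gives stability of $M_i$.

*Step 1: concentration of the remainder.* Write $z=z_j^\mu$ and

$$\rho_j(t)=n\,\mathbb E_z\,\partial_iR_j(tz/n).$$

This function also vanishes at zero and has Lipschitz constant $\prec n^\delta$.

Fix $0\le t\le n^\delta$, put $\chi=n^{-5/8}$, and take $y\in\{0,\chi e_i\}$. Flipping $z_k$ changes $R_j(tz/n+y)$ by at most

$$\frac{2t}n\,|\partial_kR_j(tz/n+y)|+\frac{2t^2}{n^2}(\Delta_j)_{kk}.$$

By C4 and C5(c), the vector of these changes has norm $\prec n^{-7/4+3\delta}$. P2 gives the same bound for the fluctuation of $R_j(tz/n+y)$.

The difference quotient with step $\chi e_i$ differs from $\partial_iR_j$ by at most $\chi(\Delta_j)_{ii}$. Therefore

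$$n\,\partial_iR_j(tz/n)-\rho_j(t)\prec n\big(n^{-7/4+3\delta}/\chi+\chi n^{-1/2+\delta}\big)\prec n^{-1/8+3\delta}.$$

A polynomially fine grid makes this uniform in $t$. We may thus insert $t=n\lambda_{j\mu}\approx f(H_j)$, where $H_j=s_j\langle w_j',s\rangle$.

Multiply (13) by $s_j$ and sum over $j$. With $g=f-a/\tau$, $g_j=\rho_j\circ f$ and $g_i=0$, we get

$$(W^\top s)_i\approx as_i+\langle M_i',s\rangle+F(s),\qquad F(s)=\frac1n\sum_j\big[g(H_j)(P_j's)_i+s_jg_j(H_j)\big].$$

*Step 2: cancellation.* Mollify $g$ and the $g_j$ at scale $n^{-1/4}$, which changes $F$ by $\approx0$. Their first derivatives are $\prec n^\delta$, and their second derivatives are $\prec n^{1/4+\delta}$.

Let $\nabla_k$ denote the change caused by flipping $s_k$. For $k\ne j$, we have $\nabla_kH_j=-2s_js_kw'_{jk}$. For any coefficients $c_j\prec1$, Taylor's formula gives

$$\Big\|\Big(\frac1n\sum_jc_j\nabla_kg_j(H_j)\Big)_k\Big\|\prec n^\delta\Big(\frac{\|W'\|}{\sqrt n}+n^{-1/4}+n^{-1/2}\Big)\approx0.\tag{14}$$

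The three terms come from the linear part, the Taylor remainder and the index $j=k$. The same bound holds with $g$ in place of $g_j$.

By P4, $\mathbb E_sg(H_j)\approx0$. So P2 and (14) give $n^{-1}\sum_jc_jg(H_j)\approx0$ for coefficients $|c_j|\le1$ independent of $s$.

Apply this with $c_j=\langle P_j'e_i,P_l'e_i\rangle$, for each $l$. Multiplying by $g(H_l)/n$ and summing over $l$ gives

$$\Big\|\frac1n\sum_jg(H_j)P_j'e_i\Big\|\approx0.\tag{15}$$

Now expand $\nabla_kF$ by the product rule. Changes in the $H_j$ are controlled by (14), and changes in $(P_j's)_i$ by (15). The cross terms and the change in the explicit factor $s_k$ have norm $\prec n^{-1/2+\delta}$.

Hence $F\approx\mathbb E_sF$ by P2. Since $F(-s)=-F(s)$, this mean is zero, and (11) follows.

*Step 3: weights.* Equations (3) and (11) give (12) for equal weights. For $d_j=\|w_j\|^{-2}$, we have $d_j,d_j'\approx1$. Also $d_j-d_j'\prec n^{-3/4}$, by C5(a) and $P_j'w_j'=0$. Write

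$$(d_j-1)w_{ji}=(d_j-d_j')w_{ji}+(d_j'-1)(w_{ji}-w'_{ji})+(d_j'-1)w'_{ji}.$$

After multiplying by $s_j$ and summing, the first two terms are $\approx0$ by the triangle inequality. The third is $\approx0$ by P1. ∎

### T3. Covariances

For every $j$,

$$v_j:=\sum_iM_{ij}w_{ji}+\frac a{\tau n}\operatorname{tr}(MP_j)\approx v.\tag{16}$$

For all $i\ne l$,

$$\|M_i\|^2\approx v,\qquad\langle M_i,M_l\rangle\approx0,\qquad\langle M_i,w_i\rangle\approx\bar p\eta,\qquad(W^2)_{ii}\approx\eta.$$

*Proof strategy*

1. Compute the average variance from T1, then equalize it by deleting a neuron.
2. Pair the transposed field with the multipliers to find the covariance.

*Proof.* By T1, the first sum in (16) is $\approx1-p\eta$. The trace term is $\approx-p\eta+a^2/\omega-a^2$, where $-a^2$ accounts for the deleted diagonal. Since $a^2/\omega-a^2=p^2\eta$, the total is $1-2p\eta+p^2\eta=v$.

Let $\mathcal B$ have rows $\beta_j$, and define

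$$\Gamma=\tau\mathcal B-\frac an\sum_jL_j\operatorname{diag}(x_j).$$

T1 and C5 give $\|\Gamma\|\approx0$ and $\|\Gamma\|_F\prec1$. Column $i$ of the constraint matrix of neuron $j$ is $x_j\odot x_i$. So C5(d) gives $M_i\approx\Gamma^{[i]}x_i$, with $\Gamma^{[i]}$ independent of $x_i$.

By (7) and C5(b), $n\lambda_{j\mu}\approx n\lambda_{j\mu}^{[i]}$. With C5(d), this shows $\|\Gamma-\Gamma^{[i]}\|_F\approx0$. P1 now gives $\|M_i\|\approx\|\Gamma\|_F$ for every $i$. The identity $\sum_i\|M_i\|^2=\sum_jv_j$ identifies the common squared norm as $v$.

Deleting both $i$ and $l$ similarly gives

$$\langle M_i,M_l\rangle\approx\langle\Gamma^{[i,l]}x_i,\Gamma^{[i,l]}x_l\rangle\prec\|\Gamma^{[i,l]}\|\approx0.$$

Put $\eta_i=(W^2)_{ii}$. T1 gives $\langle M_i,w_i\rangle\approx\eta_i-p\eta$. By (11) and the averaging lemma,

$$\eta_i=\sum_\mu\lambda_{i\mu}s_i^\mu(W^\top s^\mu)_i\approx\frac u\tau\big(a^2-p\langle M_i,w_i\rangle\big).$$

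Since $\tau+up=1$, these equations yield $\eta_i\approx ua^2+up^2\eta=\eta$. The covariance follows. ∎

### Proof of R3

The trained fields and the entries $w_{0i}$ are $\prec n^{-1/2}$. The margins in question are therefore $\approx X_{i\mu}(\mathbf1)/(2\kappa)$. Apply (12), T3 and the averaging lemma in each row.

Nondegeneracy of $(H,G)$ gives positive mass below zero. The last assertion follows from $(W^2)_{ii}\approx\eta$ and $\|w_i\|\approx1$. ∎

## Q4 · One certificate for all weights

**Q4. Which certificate defeats all row weights at once?**

### D1. A balanced certificate

Under the hypotheses of R2, the following is overwhelmingly likely. There are multipliers $\tilde y_{i\mu}\ge0$, for $i\ge1$ and not all zero, such that

$$\sum_\mu\tilde y_{i\mu}s_i^\mu s_0^\mu=0\quad\text{for every }i,\qquad\sum_{i,\mu}\tilde y_{i\mu}X_{i\mu}(d)\le0\quad\text{for every }d\ge0.$$

By (2), no weights and fields can then make every margin positive. Thus D1 proves R2.

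*Proof strategy*

1. On a reserved block of memories, put mass where the transposed field is very negative.
2. Show that every row weight receives a negative coefficient, then cancel the fields exactly.

*Proof.* Reserve a fixed block $B$ of $b=\lfloor n^{4/5}\rfloor$ memories. Primes refer to the system without $B$, on which we condition. In this proof $M$ means $M'$. For a memory $s$, put

$$H_i(s)=s_i\langle w_i',s\rangle,\qquad G_i(s)=s_i\langle M_i,s\rangle.$$

Let $\psi$ be a translate of a fixed smooth nonincreasing function, equal to one below $-2a-2$ and zero above $-2a-1$. Define

$$\psi_i(s)=\psi(G_i(s)),\qquad y_{i\mu}=\psi_i(s^\mu)\quad(0\le i\le n,\ \mu\in B),\qquad q_0=\mathbb E\psi(G).$$

By (1) and continuity, $(1+\kappa)^2/v\le C(1+\kappa)^7e^{\kappa^2/2}$ with $C$ absolute. Since $\kappa^2\le\ell_n-C_0$, this is at most $C'e^{-C_0/2}\log n$. Given any absolute $c_1>0$, a large enough $C_0$ therefore ensures

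$$q_0\ge\Phi\big(-(2a+2)/\sqrt v\big)\ge n^{-c_1}.\tag{17}$$

Expanding (2) gives $\sum_{i,\mu}y_{i\mu}X_{i\mu}(d)=\sum_jd_j\mathcal C_j$, where

$$\mathcal C_j=\sum_{\mu\in B}y_{j\mu}\max(\kappa,H_{j\mu})+\langle Y_j,w_j\rangle,\qquad Y_{ji}=\mathbf1_{i\ne j}\sum_{\mu\in B}y_{i\mu}s_i^\mu s_j^\mu.$$

We show that, for every $j$,

$$\mathcal C_j/b\approx\mathbb E\big[\psi(G)\big(\max(\kappa,H)+a+G\big)\big].\tag{18}$$

*Step 1: expansion.* By (7), Hoeffding's inequality, P4 and T3, the first part of $\mathcal C_j/b$ is $\approx\mathbb E[\psi(G)\max(\kappa,H)]$.

For the second part, fix $j$ and define

$$U(s)=\big(\mathbf1_{i\ne j}\psi_i(s)s_is_j\big)_i,\qquad V(s)=f(H_j(s))\,(s_js-e_j).$$

Write $U_\mu=U(s^\mu)$ and $V_\mu=V(s^\mu)$, so that $Y_j=\sum_\mu U_\mu$. Averaging first over $s_j$ and then using P4 gives

$$\mathbb E_sU(s)_i=M_{ij}\big(\mathbb E\psi'(G)+O(n^{-c})\big).\tag{19}$$

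Consequently $Y_{ji}\prec b|M_{ij}|+\sqrt b$ and $\|Y_j\|\prec\sqrt{bn}$.

By C5(a), C5(b) and (7), the vector $w_j-w_j'-n^{-1}P_j'\sum_\nu V_\nu$ has norm at most $n^{-c}\sqrt{b/n}$. Hence

$$\frac{\langle Y_j,w_j\rangle}b\approx\frac1b\sum_\mu\langle U_\mu,w_j'\rangle+\frac1{bn}\sum_\mu\langle U_\mu,P_j'V_\mu\rangle+\frac1{bn}\sum_{\mu\ne\nu}\langle U_\mu,P_j'V_\nu\rangle.\tag{20}$$

*Step 2: the first sum.* The function $\sum_iw'_{ji}s_i\psi_i(s)$ is odd in $s$. Flipping $s_k$ changes it by

$$-2s_k\sum_iw'_{ji}\psi'(G_i)M_{ik}+O\Big(\|w_j'\|_\infty\sum_iM_{ik}^2+|w'_{jk}|\Big).$$

By T1, the vector of these changes has norm $\prec n^{3/8}$. Thus $\langle U(s),w_j'\rangle\prec n^{3/8}$ by P2.

The average of $b$ independent copies fluctuates by $\prec n^{3/8}/\sqrt b\approx0$. By (19), the first term of (20) is

$$\approx\mathbb E\psi'(G)\sum_iM_{ij}w'_{ji}.$$

*Step 3: the diagonal sum.* Each of its independent summands has the form

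$$\frac1n\langle U(s),P_j'V(s)\rangle=\frac1n\sum_{i\ne j}\psi_i(s)f(H_j(s))\,s_i(P_j's)_i\prec1.$$

It therefore suffices to compute the mean. Apply P4 to the three vectors $w_j'$, $M_i$ and $P_j'e_i-(P_j')_{ii}e_i$.

The third has overlap $\approx0$ with the first and overlap $(MP_j')_{ii}$ with the second. The overlap of the first two is negligible on average, because

$$\frac1n\sum_i|(Mw_j')_i|\le\frac{\|M\|\,\|w_j'\|}{\sqrt n}\approx0.$$

Gaussian integration by parts in the third form shows that the second term of (20) is

$$\approx a\,\mathbb E\psi(G)+\frac a{\tau n}\operatorname{tr}(MP_j')\,\mathbb E\psi'(G).$$

*Step 4: the off-diagonal sum.* Bessel's inequality gives $\|\bar V\|\prec1$ for $\bar V=\mathbb E_sV(s)$. Replacing each $V_\nu$ by $\bar V$ contributes at most $\|Y_j\|\,\|\bar V\|/n\prec\sqrt{b/n}$.

Given $s^\mu$, the terms $\langle P_j'U_\mu,V_\nu-\bar V\rangle$ with $\nu\ne\mu$ are independent, centered and $\prec\sqrt n$. Their sum is $\prec\sqrt{bn}$. The third term of (20) is therefore $\prec\sqrt{b/n}\approx0$.

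By (16), the coefficients of $\mathbb E\psi'(G)$ in Steps 2 and 3 add up to $\approx v$. Since $v\,\mathbb E\psi'(G)=\mathbb E[G\psi(G)]$, this proves (18).

*Step 5: the sign.* The pair $(H,G)$ has positive covariance, and $\psi$ is nonincreasing. Hence $\mathbb E[\psi(G)\max(\kappa,H)]\le aq_0$. Also $G\le-2a-1$ wherever $\psi(G)>0$. The right side of (18) is thus at most $-q_0$.

*Step 6: the fields.* For $i\ge1$, define

$$\epsilon_i=\frac{Y_{0i}}{\sum_\mu y_{i\mu}},\qquad\tilde y_{i\mu}=y_{i\mu}(1-\epsilon_is_i^\mu s_0^\mu).$$

Set $\tilde y_{0\mu}=0$, and set $\tilde y_{i\mu}=0$ for $\mu\notin B$. The balance equations hold exactly, so we may take $d_0=0$.

We have $b^{-1}\sum_\mu y_{i\mu}\approx q_0$. With $c_1$ small in (17), it follows that

$$q_0\|\epsilon\|_\infty\approx0,\qquad q_0\|\epsilon\|\prec\sqrt{n/b}.$$

In particular, $\tilde y$ is nonnegative and nonzero.

Fix $j\ge1$. The correction changes the first part of $\mathcal C_j$ by $\prec b|\epsilon_j|$. Dropping $i=0$ costs at most $b|w_{j0}|$. For $i\ne0,j$, averaging over $s_j$ and Hoeffding's inequality give

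$$\sum_\mu y_{i\mu}s_0^\mu s_j^\mu\prec b|M_{ij}|+\sqrt b.$$

The remaining change in $\mathcal C_j$ is therefore

$$\prec\sum_i|\epsilon_i|\,|w_{ji}|\big(b|M_{ij}|+\sqrt b\big)\prec\|\epsilon\|\sqrt b\prec\sqrt n/q_0.$$

Every corrected coefficient is at most $b(-q_0+n^{-c}/q_0)$, for an absolute $c>0$. Taking $c_1<c/2$ in (17) makes all of them negative. ∎

## Q5 · The sharp constant

**Q5. Where exactly do the two explicit rules stop?**

Call $s_i^\mu s_0^\mu$ the *label* of $(i,\mu)$. By (2), neuron $i$ has a suitable field exactly when

$$X_{i\mu}(d)+X_{i\nu}(d)>0\quad\text{for all }\mu,\nu\text{ with opposite labels}.\tag{21}$$

Put $\Theta=2\kappa^2/(v\log n)$. The transition occurs at $\Theta=3/2$.

### E1. Very small loads

If $1\le m\le n/\log^4n$, both explicit rules succeed with probability tending to one.

*Proof.* Use unit margins here. Let $S$ have the extended memories as columns, and put

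$$\Sigma_j=S^\top S-x_jx_j^\top,\qquad\Pi=S(S^\top S)^{-1}S^\top.$$

The following bounds hold for all $j$ with probability tending to one. Standard singular-value estimates give

$$\|n\Sigma_j^{-1}-I\|\le C\sqrt{(m+\log n)/n}.$$

Since $\Sigma_j$ is independent of $x_j$, Hoeffding's inequality shows that $x_j\odot\Sigma_j^{-1}x_j$ is positive. This vector satisfies the optimality conditions, so it is the multiplier vector of row $j$. The Sherman–Morrison formula gives

$$Q_j=x_j^\top\Sigma_j^{-1}x_j,\qquad w_{ji}=(1+Q_j)\Pi_{ji}\quad(i\ne j),\qquad\Pi_{jj}\le Q_j\le2m/n.$$

Apply Hanson–Wright to $\Sigma_j^{-1}-I/n$, and use $\operatorname{tr}\Sigma_j^{-1}-\operatorname{tr}(S^\top S)^{-1}=O(m/n^2)$. All the $Q_j$ then agree up to relative error $O(r_n)$, where $r_n=\log^{3/2}n/\sqrt n$.

After a common rescaling, either rule has $d_j(1+Q_j)=1+O(r_n)$. Since $\Pi s^\mu=s^\mu$,

$$\tfrac12X_{i\mu}(d)=1-\Pi_{ii}+O\big(r_n\sqrt{n\Pi_{ii}}\big)=1-o(1).\qquad∎$$

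### E2. Storage below the transition

Suppose that $\log^{-4}n\le u\to0$ and $\liminf\Theta>3/2$. Both explicit rules succeed with probability tending to one.

*Proof.* By (12) and stability of $M_i$, a violation of (21) forces

$$s_i^\mu\langle M_i^{(\mu,\nu)},s^\mu\rangle+s_i^\nu\langle M_i^{(\mu,\nu)},s^\nu\rangle\le-4\kappa+1,$$

apart from a negligible event. Given the other memories, the left side is a weighted sum of independent signs with variance $\approx2v$. Hoeffding's inequality bounds the probability by

$$\exp\Big(-\frac{(4\kappa-1)^2}{4(v+n^{-c})}\Big)=o(n^{-3}).$$

Take a union bound over $(i,\mu,\nu)$. ∎

### E3. Failure above the transition

Suppose that $\Theta$ stays in a compact subset of $(0,3/2)$. Both explicit rules fail with probability tending to one.

*Proof strategy*

1. Estimate the probability of one negative margin with relative error $o(1)$.
2. Use a second moment to find two of them, with opposite labels, in one row.

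*Proof.* Here $\kappa^2\sim2\log\log n$ by (1). Put

$$t=2\kappa+1,\qquad q_1=\Phi(-t/\sqrt v)=n^{-\Theta+o(1)}.$$

Call $(i,\mu)$ *bad* if $H_{i\mu}\le\kappa$ and $G_{i\mu}\le-t$. By (12), bad pairs have $X_{i\mu}(d)<0$ with overwhelming probability.

Take a set $B$ of at most four memories. For $\mu\in B$, replace $w_i^{(\mu)},M_i^{(\mu)}$ by $w_i^{(B)},M_i^{(B)}$. By stability, this moves the two thresholds by at most $n^{-c}$, apart from a negligible event. Events attached to different memories of $B$ become conditionally independent. The estimates below are unaffected by such shifts.

We use the following form of Cramér's theorem. For a unit vector $y$ and $r\ge0$, we have $\Pr\{\langle y,s\rangle\le-r\}\sim\Phi(-r)$ whenever $(1+r)^3\|y\|_\infty\to0$. See Feller, "Generalization of a probability limit theorem of Cramér" (1943).

With T3, it gives $\Pr\{G_{i\mu}\le-t\}\sim q_1$, even conditionally on the label.

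Since $\langle M_i,w_i\rangle\approx\bar p\eta\ge0$, the exponential moment of $-(t/v)G_{i\mu}+\kappa H_{i\mu}$ gives

$$\Pr\{G_{i\mu}\le-t,\ H_{i\mu}\ge\kappa\}\le e^{-t^2/(2v)-\kappa^2/2+o(1)}=O\big(q_1\sqrt{\log n}\,e^{-\kappa^2/2}\big)=o(q_1).$$

Thus a pair is bad with a prescribed label with conditional probability $(1/2+o(1))q_1$.

For $i\ne l$, condition also on $s_i^\mu,s_l^\mu$, and use $\langle M_i,M_l\rangle\approx0$. Hoeffding's inequality for $G_{i\mu}+G_{l\mu}$ shows that both pairs are bad with probability at most $q_1^2n^{o(1)}$.

Let $N$ count triples $(i,\mu,\nu)$, with $i\ge1$, for which $(i,\mu)$ is bad with label $+1$ and $(i,\nu)$ is bad with label $-1$. Then

$$\mathbb EN\sim nm^2q_1^2/4=n^{3-2\Theta+o(1)}.$$

Table 2: Contributions to $\mathbb EN^2$.

| Two triples | Contribution |
|---|---|
| Four distinct memories | $(1+o(1))(\mathbb EN)^2$ |
| Different rows, at least one shared memory | at most $n^{5+o(1)}q_1^4$ |
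| Same row, exactly one shared memory | $O(n^4q_1^3)$ |
| Same row, two shared memories | $O(n^3q_1^2)$ |

Because $\Theta$ stays below $3/2$, the last three lines are $o((\mathbb EN)^2)$. Chebyshev's inequality gives $\Pr\{N>0\}\to1$. Any counted triple violates (21). ∎

### Proof of R1

By (1), as $u\to0$,

$$\Theta\sim\frac{\sqrt{2\pi}\,\kappa^7e^{\kappa^2/2}}{\log n},\qquad\kappa^2=\frac nm-1+o(1).$$

Write $n/m=\ell_n+c_*+x$. For bounded $x$, substitution gives

$$\Theta=\tfrac32e^{x/2}+o(1).$$

The function $\kappa^7e^{\kappa^2/2}$ is increasing, so $x\ge\varepsilon$ implies $\liminf\Theta>3/2$. E1 and E2 then give success.

If $\ell_n-C_0\le n/m\le\ell_n+c_*-\varepsilon$, E3 gives failure. R2 covers all smaller values of $n/m$ with $m\le(2-\varepsilon)n$. ∎

## Open obligations by question

**Gap A · Q1: The constant for optimized weights.** R1 and R2 place the transition for the full nonnegative family between $n/m=\ell_n-C_0$ and $n/m=\ell_n+c_*+o(1)$. Its exact constant is not determined here.

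**Gap B · Q2: Loads tending to two.** The estimates require $\tau$ to be bounded below, so the window $m/n\to2$ is not treated. At each fixed load above two, the route stops at the training stage, by Cover's count as used in [SC].
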